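# Optimal Convergence Rates in Fisher Information and Entropy for the Central Limit Theorem on Mixing, Conditionally Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normalized sums over $N$ sites of a stationary $\mathbb R^m$-valued random field on $\mathbb Z^d$ with finite fourth moment, along van Hove sequences. We assume a moment-weighted strong mixing condition with polynomial exponent $a$, and a Markov property conditional on a hidden field. If $a>3d$ and the local conditional law has Fisher information in $L^{3/2}$, we prove that the relative Fisher information of the sum is $|\kappa|^2/(2N)+o(1/N)$, where $\kappa$ is the normalized third cumulant per site. Under the corresponding assumption on the local entropy, the relative entropy is $|\kappa|^2/(12N)+o(1/N)$. The exponent $3d$ cannot be lowered: for $d<a<3d$ the worst rate is $N^{-(a-d)/(2d)}$, up to logarithms.

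## Section 1. Introduction, Notation, Preliminaries

Relative entropy and relative Fisher information give two of the strongest senses in which the central limit theorem (CLT) can hold. In this work we find the rate of convergence in both senses, with its leading constant, for a class of dependent variables on a lattice.

For independent, identically distributed (i.i.d.) variables, convergence in entropy is due to Barron [Bar]. The rate $1/N$ was obtained under a spectral gap assumption in [ABBN] and [JB]. The main theorem of Carlen and Soffer [CS2] states the bound $c/N$ for the relative entropy along $N=2^n$, assuming a finite fourth moment and finite Fisher information.

The sharpest results of this kind are those of Bobkov, Chistyakov and Götze. For real normalized i.i.d. variables with four moments, $N$ times the relative entropy tends to $(EX^3)^2/12$ [BCG1], and $N$ times the relative Fisher information tends to $(EX^3)^2/2$ [BCG2], provided these quantities are eventually finite. An entropy bound for independent summands with different laws is in [BCG3]. Recent work such as [DWX] and [Mai] treats the dependence on the dimension, again for independent summands.

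Less is known under dependence. Entropy methods were applied to dependent variables in [CS1]. Johnson [Jo] proved convergence of the Fisher information for strongly mixing sequences after Gaussian smoothing, and of the entropy under an additional domination hypothesis, without rates. Dung [Du] obtained Fisher information rates for nonlinear statistics of independent variables. Optimal rates under mixing are known in the weaker Wasserstein distances. See Hafouta and Leppänen [HL] for sequences, and Liu and Austern [LA] for random fields, where the exponent $3d$ already appears in a sufficient condition for the rate in $W_2$. Our regularity hypotheses are relatives of the approximate Markov and conditional Cramér conditions which Götze and Hipp [GH] used for Edgeworth expansions under exponential mixing.

We extend the theorem of [CS2], and the two limits of [BCG1, BCG2], to mixing fields that are conditionally Markov. We also show that the mixing exponent we need is optimal. The strategy is the following:

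*We remove an event of small probability, off which the sum contains order $N$ independent smooth variables. We then test Stein's identity against the truncated score of the density that remains.*

Several ingredients are borrowed. The expansion of Stein's identity around a site goes back to [St], [Bol] and [Bb], and was carried to higher order for mixing fields in [LA]. Conditioning on the complement of a sparse set of blocks is the device of [DT]. Splitting off a smooth component follows [Num] and [BC]. Passing to a modified density, and treating the center and the tails separately, follows [CS2] and [BCG1, BCG2]. The main new step is Proposition 5.1, which controls the expansion for merely measurable test functions of size $\sqrt{\ln N}$ without losing that factor.

Let $g$ be the standard Gaussian density on $\mathbb R^m$. For a density $\rho$ with finite second moment, put
$$
S(\rho)=-\int\rho\ln\rho,\qquad D(\rho)=\int\rho\ln\frac{\rho}{g},\qquad
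I(\rho)=\int\frac{|\nabla\rho|^2}{\rho},\qquad J(\rho)=\int\frac{|\nabla\rho+x\rho|^2}{\rho}.
$$
We identify a law with its density. If there is no density, $S=-\infty$ and $D=\infty$. We set $I=J=\infty$ unless $\sqrt\rho\in H^1$. The total variation norm is written $\|\cdot\|_1$.

If $X$ has law $\rho$ and $Z$ is an independent standard Gaussian, $P_t^*\rho$ is the law of $e^{-t}X+(1-e^{-2t})^{1/2}Z$. We use the Pinsker and logarithmic Sobolev inequalities, and de Bruijn's identity:
$$
\|\rho-g\|_1^2\le 2D(\rho)\le J(\rho),\qquad D(\rho)=\int_0^\infty J(P_t^*\rho)\,dt. \tag{1.1}
$$
The functionals $D,I,J$ are convex under mixtures. Convolution does not increase $I$ or decrease $S$, and the Blachman–Stam inequality gives
$$
I(\rho_1*\cdots*\rho_k)\le k^{-2}\sum_i I(\rho_i). \tag{1.2}
$$
Tensors carry the Euclidean norm, and $\mathbb Z^d$ carries the maximum norm.

Let $\xi_j=(\eta_j,\zeta_j)$, $j\in\mathbb Z^d$, be a stationary field with values in a product of standard Borel spaces. The hidden component $\eta$ may be trivial. Let $X_j\in\mathbb R^m$ be a fixed Borel function of $\xi_j$. **Throughout, $EX_0=0$ and $E|X_0|^4<\infty$.**

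Define
$$
\alpha_k(r)=\sup\big\{|P(E\cap E')-P(E)P(E')|:\ E\in\sigma(\xi_A),\ E'\in\sigma(\xi_{A'}),\ |A|\le k,\ \operatorname{dist}(A,A')\ge r\big\}.
$$
Let $Q(t)=\inf\{x:P(1+|X_0|>x)\le t\}$. For finite $B\subset\mathbb Z^d$, let $\mathcal G_B$ be generated by all the $\eta_j$ and by the $\zeta_j$ with $j\notin B$. Our hypotheses are these.

**(M$_a$) Mixing.** For each fixed $k$, $\ \int_0^{\alpha_k(r)}Q(t)^4\,dt=O(r^{-a})$.

**(L) Locality.** There are finite sets $B\subset\bar B$ such that the conditional law of $\zeta_B$ given $\mathcal G_B$ depends only on $\eta_{\bar B}$ and $\zeta_{\bar B\setminus B}$.

**(N) Nonsingularity.** With positive probability, the conditional law $q$ of $\sum_{j\in B}X_j$ given $\mathcal G_B$ has a nonzero absolutely continuous part.

Condition (M$_a$) is automatic for finitely dependent fields. By Hölder's inequality it holds if $E|X_0|^p<\infty$ for some $p>4$ and $\alpha_k(r)=O(r^{-ap/(p-4)})$. For bounded variables it reads $\alpha_k(r)=O(r^{-a})$. Condition (L) holds for Markov chains, for Gibbs fields with finite range interaction, and for an arbitrary field $\eta$ observed through i.i.d. noise $\zeta$.

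Let $\Lambda$ run through a van Hove sequence of finite sets, that is, $|\Lambda\triangle(\Lambda+z)|/|\Lambda|\to0$ for every $z$. Put $N=|\Lambda|$ and
$$
\Sigma_\Lambda=\operatorname{Cov}\Big(\sum_{j\in\Lambda}X_j\Big),\qquad
W_\Lambda=\Sigma_\Lambda^{-1/2}\sum_{j\in\Lambda}X_j,
$$
and let $\rho_\Lambda$ be the law of $W_\Lambda$. Finally, put
$$
\Sigma=\sum_jE[X_0\otimes X_j],\qquad
\kappa=\sum_{j,k}E\big[\Sigma^{-1/2}X_0\otimes\Sigma^{-1/2}X_j\otimes\Sigma^{-1/2}X_k\big].
$$

**Main Theorem (Optimal convergence).** *Assume (M$_a$) with $a>3d$, (L) and (N). Then both series converge absolutely, $\Sigma$ is positive definite, and $\|\rho_\Lambda-g\|_1=O(N^{-1/2})$. Moreover:*

*(1) If $E\,I(q)^{3/2}<\infty$, then*
$$J(\rho_\Lambda)=\frac{|\kappa|^2}{2N}+o\Big(\frac1N\Big).$$

*(2) If $E\,(S(q)_-)^{3/2}<\infty$, then*
$$D(\rho_\Lambda)=\frac{|\kappa|^2}{12N}+o\Big(\frac1N\Big).$$

**Theorem 1.1 (Slow mixing).** *Let $d<a<3d$ and $\mu=(a-d)/(2d)$. Assume (M$_a$), (L) and (N). Then $\Sigma$ is positive definite. Under the hypothesis of (1), $J(\rho_\Lambda)=O(N^{-\mu}\sqrt{\ln N})$. Under that of (2), $D(\rho_\Lambda)=O(N^{-\mu}\sqrt{\ln N})$.*

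*There is a bounded real field satisfying all these assumptions such that, on large cubes,*
$$J(\rho_\Lambda)\ge2D(\rho_\Lambda)\ge c\,(N\ln N)^{-\mu}.$$

**Remark.** By Stam's inequality, the hypothesis of (1) implies that of (2). For i.i.d. variables take $B=\bar B=\{0\}$, so that $q$ is the common law. The Main Theorem then contains the theorem of [CS2] under the same assumptions, for all $N$. In the real i.i.d. case, [BCG1, BCG2] have remainders smaller than ours by a power of $\ln N$. We do not settle the endpoint $a=3d$.

**Remark.** Regularity of the unconditioned laws cannot replace (N). Let $X_j=\epsilon_j+Z_j-Z_{j-1}$, with independent random signs $\epsilon_j$ and standard Gaussians $Z_j$. This is a function of a $1$-dependent Markov chain, and every partial sum has finite Fisher information. But $|E\exp(i\pi\sum_1^NX_j)|=e^{-\pi^2}$ for all $N$, so there is no convergence in $L^1$.

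In Sections 2–5 we assume (M$_a$) with $a>d$, $a\ne3d$, and write
$$\mu=\min\{1,(a-d)/(2d)\}.$$
Constants $C,c>0$ may depend on the field and on fixed parameters. They do not depend on $\Lambda$, on a site $o$, or on the scales $R,\ell,\tau$ below. We always take $\Lambda$ far enough along the sequence.

## Section 2. Propagation of Localization I – The Expansion at One Site

We adjoin to $\xi_j$ a uniform variable $\omega_j\in[0,1]$, the $\omega_j$ being i.i.d. and independent of the field. The meaning of $\mathcal G_B$ is unchanged. The coefficients $\alpha_k(r)$, $r\ge1$, are also unchanged, since averaging over $\omega$ turns the two indicators into $[0,1]$-valued functions of the original variables.

Fix an integer $b\ge0$, and let $\mathcal B_j=\sigma(\xi_i:|i-j|\le b)$.

**Definition.** A family $(Y_j)_{j\in\Lambda}$ of random vectors is *admissible* if each $Y_j$ is centered and $\mathcal B_j$-measurable, and $|Y_j|\le C_0N^{-1/2}(1+|X_j|)$ with a fixed $C_0$.

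**Lemma 2.1.** *Let $|A|\le3$ and $\operatorname{dist}(A,A')\ge r$. Let $U$ and $U'$ be real variables, measurable for $\bigvee_{j\in A}\mathcal B_j$ and $\bigvee_{j\in A'}\mathcal B_j$ respectively. Suppose $|U|$ and $|U'|$ are bounded by products of factors $1+|X_j|$, with at most four factors in all. Then*
$$|\operatorname{Cov}(U,U')|\le C(1+r)^{-a}. \tag{2.1}$$

*Proof.* Rio's inequality [Rio] states that $|\operatorname{Cov}(U,U')|\le2\int_0^{2\alpha}Q_UQ_{U'}$. Here $\alpha$ is the strong mixing coefficient of the pair, and $Q_U,Q_{U'}$ are the upper quantile functions of $|U|,|U'|$. A union bound gives $Q_U(t)Q_{U'}(t)\le Q(t/4)^4$, so the covariance is at most $8\int_0^\alpha Q^4$. This is always bounded. For $r>2b$ we have $\alpha\le\alpha_k(r-2b)$ with $k=3(2b+1)^d$, and (M$_a$) applies. $\square$

Fix an admissible family and a site $o\in\Lambda$, and write $r_j=|j-o|$. Consider at most three sites, whose largest distance from $o$ is $r>0$. Some open subinterval of $(0,r)$ of length at least $r/3$ contains none of their distances. We call it the *gap*. It divides the sites into *inner* ones, including $o$, and *outer* ones. Applying Lemma 2.1 across the gap, and using that the $Y_j$ are centered, we get
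$$
|E[Y_o\otimes Y_j]|\le \frac{CN^{-1}}{(1+r_j)^{a}},\qquad
|E[Y_o\otimes Y_j\otimes Y_k]|\le \frac{CN^{-3/2}}{(1+\max(r_j,r_k))^{a}}. \tag{2.2}
$$
The same bounds, without the powers of $N$, hold for the $X_j$. So the series of second moments converges absolutely, and so does the series of third moments when $a>2d$. Also $\Sigma_\Lambda/N\to\Sigma$.

For $R\ge1$ let $T_R=\sum_{j\in\Lambda,\,r_j\le R}Y_j$. For a random $C^3$ map $\Phi:\mathbb R^m\to\mathbb R^m$, define
$$
\mathcal L_R(\Phi)=E[Y_o\cdot\Phi(T_R)]-E[Y_o\otimes T_R]\cdot E\nabla\Phi(T_R)-\tfrac12E[Y_o\otimes T_R\otimes T_R]\cdot E\nabla^2\Phi(T_R).
$$
The index of $Y_o$ is always contracted with the component index of $\Phi$. We write $\Phi^\circ$ for $\Phi$ minus its second order Taylor polynomial at $0$.

**Proposition 2.2.** *Let $\Phi$ be measurable for $\bigvee_{r_j>R}\mathcal B_j$, with $\Phi(0)\in L^2$. Suppose $|\nabla^k\Phi|\le M_k$ for $k=1,2,3$, with deterministic $M_k$. Then*
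$$
|\mathcal L_R(\Phi)-E[Y_o\cdot\Phi(0)]-\mathcal L_R(\Phi^\circ)|\le CM_1N^{-1}R^{d-a}+CM_2N^{-3/2}R^{2d-a}, \tag{2.3}
$$
$$
|\mathcal L_R(\Phi^\circ)|\le CM_3N^{-2}R^{(3d-a)_+}. \tag{2.4}
$$
*If $a>3d$, $1\le\ell\le R$, and $\Psi(y)=\Phi(y+T_R-T_\ell)$, then*
$$
|\mathcal L_R(\Phi^\circ)-\mathcal L_\ell(\Psi^\circ)|\le CM_3N^{-2}\ell^{3d-a}. \tag{2.5}
$$

*Proof.* Order the sites of $\Lambda$ with $r_j\le R$ by nondecreasing $r_j$. Join $0$ to $T_R$ by adding the outermost variables first, along the segments
$$x_l(t)=\sum_{i>l}Y_i+tY_l,\qquad 0\le t\le1.$$
Then $T_R-x_l(t)=\sum_j\theta_jY_j$, where $\theta_j=1$ for $j<l$, $\theta_l=1-t$, and $\theta_j=0$ for $j>l$.

Let $\Pi_x$ be the second order Taylor polynomial of $\Phi$ at $x$, and put $H=\nabla^3\Phi(x_l(t))[Y_l,\cdot,\cdot]$. Then
$$
\frac d{dt}\Pi_{x_l(t)}(y)=\tfrac12H[y-x_l(t),\,y-x_l(t)].
$$
At $T_R$, the maps $\Phi^\circ$ and $\Pi_{T_R}-\Pi_0$ agree to second order. Integrating along the path, we obtain
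$$
\mathcal L_R(\Phi^\circ)=\frac12\sum_{j,k,l}\int_0^1\Gamma_{jkl}\,dt, \tag{2.6}
$$
where, with the sums over components suppressed,
$$
\Gamma_{jkl}=\theta_j\theta_kE[Y_oY_jY_kH]-\theta_kE[Y_oY_j]E[Y_kH]-\theta_jE[Y_oY_k]E[Y_jH]-E[Y_oY_jY_k]E[H].
$$
We claim that
$$
|\Gamma_{jkl}|\le CM_3N^{-2}(1+r)^{-a},\qquad r=\max(r_j,r_k,r_l). \tag{2.7}
$$
Note that $|H|\le M_3|Y_l|$, and that $H$ is measurable for $\bigvee_{r_i\ge r_l}\mathcal B_i$. For $r=0$, use Hölder's inequality. For $r>0$ there are four cases, up to exchanging $j$ and $k$.

1. *$l$ is inner.* Then one of the other sites, say $k$, is outer, and $\theta_k=0$. The two remaining terms contain $E[Y_oY_k]$ and $E[Y_oY_jY_k]$. Both are covariances across the gap.

2. *$l$ is outer and $j,k$ are inner.* Then $\theta_j=\theta_k=1$, and
$$\Gamma_{jkl}=\operatorname{Cov}(Y_oY_jY_k,H)-E[Y_oY_j]\operatorname{Cov}(Y_k,H)-E[Y_oY_k]\operatorname{Cov}(Y_j,H).$$

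3. *$k,l$ are outer and $j$ is inner.* Then $\theta_j=1$, and
$$\Gamma_{jkl}=\theta_k\operatorname{Cov}(Y_oY_j,Y_kH)-\operatorname{Cov}(Y_o,Y_k)E[Y_jH]-\operatorname{Cov}(Y_oY_j,Y_k)E[H].$$

4. *$j,k,l$ are outer.* Every term contains a covariance of $Y_o$ with an outer variable.

In each case Lemma 2.1 bounds the covariances and Hölder's inequality bounds the other factors. This proves (2.7).

There are at most $C(1+r)^{3d-1}$ triples with a given $r$, which gives (2.4). The formula (2.6) for $\mathcal L_\ell(\Psi^\circ)$ consists of exactly the terms with $r\le\ell$, which gives (2.5).

It remains to evaluate $\mathcal L_R(\Pi_0)$. The constant part contributes $E[Y_o\cdot\Phi(0)]$. The linear part contributes
$$\sum_j\big(E[Y_oY_j\nabla\Phi(0)]-E[Y_oY_j]E\nabla\Phi(0)\big).$$
If $r_j\le R/2$, the summand is a covariance across a distance $R/2$. Otherwise each of its two terms contains such a covariance with $Y_o$. So each summand is at most $CM_1N^{-1}R^{-a}$.

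The quadratic part contributes half the sum over $j,k$ of the expression $\Gamma$, with $\theta_j=\theta_k=1$ and $H=\nabla^2\Phi(0)$. Regard this $H$ as an outer variable at distance $R$. Cases 2–4 bound each summand by $CM_2N^{-3/2}R^{-a}$. Counting the summands gives (2.3). $\square$

## Section 3. Propagation of Localization II – Block Sums

For an admissible family, put
$$
W=\sum_{j\in\Lambda}Y_j,\qquad K_R=\sum_{o\in\Lambda}E[Y_o\otimes T_R\otimes T_R],
$$
where $T_R$ is centered at $o$ in each term. By (2.2), $|\operatorname{Cov}(W)|\le C$.

**Lemma 3.1.** *Let $\tau\ge1$, $R^d=\tau\sqrt N$ and $\delta=(\tau\sqrt N)^{-\mu}$. Then*
$$
|K_R|\le\sum_o|E[Y_o\otimes T_R\otimes T_R]|\le C\tau\delta. \tag{3.1}
$$
*If $F:\mathbb R^m\to\mathbb R^m$ is $C^3$ with $|\nabla^kF|\le\tau^{1-k}$ for $k=1,2,3$, then*
$$
\big|E[W\cdot F(W)]-\operatorname{Cov}(W)\cdot E\nabla F(W)-\tfrac12K_R\cdot E\nabla^2F(W)\big|\le C\delta^2. \tag{3.2}
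$$

*Proof.* By (2.2), the sum in (3.1) is at most
$$CN^{-1/2}\sum_{r\le R}(1+r)^{2d-1-a}\le CN^{-1/2}R^{(1-\mu)d}=C\tau\delta.$$
Indeed, the series converges if $\mu=1$, and if $\mu<1$ we use $a\ge(1+\mu)d$.

Apply Proposition 2.2 to $\Phi(y)=F(y+W-T_R)$. To bound $E[Y_o\cdot\Phi(0)]$, write $F(W-T_R)-F(0)$ as a telescoping sum, adding the outermost variables first. The increment at $l$ is at most $|Y_l|$, and it is measurable for $\bigvee_{r_i\ge r_l}\mathcal B_i$. Hence (2.1) gives $|E[Y_o\cdot\Phi(0)]|\le CN^{-1}R^{d-a}$. By (2.2) we also have
$$
\sum_oE[Y_o\otimes T_R]=\operatorname{Cov}(W)+O(R^{d-a}). \tag{3.3}
$$
Summing (2.3) and (2.4) over $o$, the total error is at most
$$C\big(R^{d-a}+R^{-2d+(3d-a)_+}\big)\le CR^{-2\mu d}=C\delta^2.\qquad\square$$

As in [CS1, CS2], we measure localization by the function $\psi(\tau)=E[|W|^2;\,|W|\ge\tau]$.

**Theorem 3.2 (Localization).** *For every admissible family and every $\tau\ge1$,*
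$$
\psi(\tau)\le Ce^{-c\tau^2}+C(N\tau^2)^{-\mu}. \tag{3.4}
$$
*If $Z$ is a centered Gaussian with the covariance of $W$, then for $y\in\mathbb R^m$,*
$$
|Ee^{iy\cdot W}-Ee^{iy\cdot Z}|\le CN^{-\mu/2}(1+|y|)^4. \tag{3.5}
$$

*Proof.* Take $Z$ independent of $W$, and put $W_t=\sqrt t\,W+\sqrt{1-t}\,Z$. Let $h$ be a smooth real function with $|\nabla^kh|\le\tau^{2-k}$ for $k=2,3,4$. Gaussian integration by parts gives
$$
\frac d{dt}Eh(W_t)=\frac1{2\sqrt t}E[W\cdot\nabla h(W_t)]-\frac12\operatorname{Cov}(W)\cdot E\nabla^2h(W_t).
$$
Apply (3.2) to $F(x)=t^{-1/2}E\nabla h(\sqrt t\,x+\sqrt{1-t}\,Z)$ and integrate in $t$:
$$
Eh(W)-Eh(Z)=\frac14\int_0^1\sqrt t\,K_R\cdot E\nabla^3h(W_t)\,dt+O(\delta^2). \tag{3.6}
$$
By (3.1), it follows that $|Eh(W)-Eh(Z)|\le C\delta$. With $\tau=1$ this gives (3.5).

Suppose now that the bounds on $\nabla^kh$ hold up to $k=7$. The last estimate applies to the components of $x\mapsto\tau^3E\nabla^3h(\sqrt t\,x+\sqrt{1-t}\,Z)$. It shows that $|E\nabla^3h(W_t)-E\nabla^3h(Z)|\le C\tau^{-3}\delta$. Then (3.6) becomes
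$$
Eh(W)=Eh(Z)+\tfrac16K_R\cdot E\nabla^3h(Z)+O(\delta^2).
$$
Choose $h(x)=c\tau^2h_1(x/\tau)$, where $h_1\ge0$ is smooth, vanishes for $|x|\le1/2$, and equals $|x|^2$ for $|x|\ge1$. Both Gaussian terms are $O(e^{-c\tau^2})$, and (3.4) follows. $\square$

## Section 4. Production of Smoothness

From now on we assume (L) and (N). Let $V_z=\sum_{j\in z+B}X_j$, and let $q_z$ be its conditional law given $\mathcal G_{z+B}$. By stationarity, each $q_z$ is distributed as $q$.

**Lemma 4.1.** *Let $\mathcal A$ be finite, with the sets $z+\bar B$, $z\in\mathcal A$, pairwise disjoint. Given $\mathcal G_{\mathcal A+B}$, the blocks $\zeta_{z+B}$ are independent, and each has the local conditional law described in (L).*

*Proof.* Consider $E[U\prod_zh_z(\zeta_{z+B})]$, with $U$ and the $h_z$ bounded and $U$ measurable for $\mathcal G_{\mathcal A+B}$. Conditioning on $\mathcal G_{z+B}$ replaces $h_z$ by its local conditional mean. By (L) and disjointness, this mean is $\mathcal G_{\mathcal A+B}$-measurable, so it can be absorbed into $U$. Repeat for each $z$. $\square$

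**Lemma 4.2.** *After enlarging $B$ and $\bar B$, we may assume that $P(q\ge2\varepsilon u)>0$, for a constant $\varepsilon>0$ and a density $u\in C_c^\infty$ with $\int|\nabla u|^4/u^3<\infty$. The enlargement preserves (L) and the hypotheses of (1) and (2).*

*Proof.* Since $Q\ge1$, (M$_a$) implies $\alpha_k(r)\to0$. So for some distant $z$, the laws $q_0$ and $q_z$ are both nonsingular with positive probability. By Lemma 4.1, (L) holds for $B\cup(z+B)\subset\bar B\cup(z+\bar B)$, and the new conditional law is $q_0*q_z$. Its Fisher information is at most $I(q_0)$, and its entropy is at least $S(q_0)$.

With positive probability, $q_0*q_z$ dominates the convolution of two nonzero bounded integrable nonnegative functions. Such a convolution is continuous and nonzero. Fix a density $\varphi^4$ with $\varphi\in C_c^\infty$. The convolution dominates $2\varepsilon u$ for some rational $\varepsilon>0$ and some density $u$ obtained from $\varphi^4$ by a rational translation and dilation. There are countably many choices, so one of them works with positive probability. $\square$

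Fix $b$ with $\bar B\subset[-b,b]^d$. Using a jointly measurable version of the derivative, define the labels
$$
\chi_z=1\{q_z\ge2\varepsilon u\}\;1\Big\{\omega_z\le\varepsilon\frac{du}{dq_z}(V_z)\Big\}.
$$
Each $\chi_z$ is $\mathcal B_z$-measurable, with mean $\bar\chi=\varepsilon P(q\ge2\varepsilon u)>0$.

Next we choose two sets of sites $\mathcal A^+$ and $\mathcal A^-$ such that the cubes $z+[-b,b]^d$, $z\in\mathcal A^+\cup\mathcal A^-$, are disjoint subsets of $\Lambda$, and
$$
|\mathcal A^+|=|\mathcal A^-|\ge cN,\qquad \operatorname{dist}(\mathcal A^+,\mathcal A^-)\ge cN^{1/d}. \tag{4.1}
$$
To do so, note that at least $N/2$ sites have their cube inside $\Lambda$. Keep those in the most populated residue class modulo $2b+1$. Tile the lattice by boxes of side $\lfloor c'N^{1/d}\rfloor$, colored periodically with $2^d$ colors, and keep the most populated color. For small $c'$, no box contains more than a quarter of the remaining sites. So the boxes can be divided into two groups, each holding at least a quarter of them. Discard sites to make the sizes equal.

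Let $\mathcal H^\pm$ be generated by $\mathcal G_{\mathcal A^\pm+B}$, the labels $\chi_z$ with $z\in\mathcal A^\pm$, and the $\omega_j$ with $j\notin\mathcal A^\pm$. By Lemma 4.1, given $\mathcal H^\pm$ the variables $V_z$, $z\in\mathcal A^\pm$, are independent, with laws
$$
\hat q_z=\begin{cases}
u,&\chi_z=1,\\
(q_z-\varepsilon u)/(1-\varepsilon),&\chi_z=0\text{ and }q_z\ge2\varepsilon u,\\
q_z,&\text{otherwise.}
\end{cases} \tag{4.2}
$$
All the $X_j$ with $j\notin\mathcal A^\pm+B$ are $\mathcal H^\pm$-measurable. Put
$$
n=\lceil\bar\chi|\mathcal A^+|/2\rceil,\qquad \Omega^\pm=\Big\{\sum_{z\in\mathcal A^\pm}\chi_z\ge n\Big\}.
$$
Then $n\asymp N$, and both events belong to both of $\mathcal H^+$ and $\mathcal H^-$.

**Proposition 4.3.** *We have $1-P(\Omega^\pm)\le CN^{-1-2\mu}$, and $\Sigma$ is positive definite.*

*Proof.* Apply (3.4) with $\tau=c\sqrt N$ to the scalar admissible family $N^{-1/2}(\chi_z-\bar\chi)1\{z\in\mathcal A^\pm\}$. The complement of $\Omega^\pm$ has probability at most $\psi(\tau)/\tau^2\le CN^{-1-2\mu}$. Conditioning on $\mathcal H^+$ gives $\Sigma_\Lambda\ge P(\Omega^+)\,n\operatorname{Cov}(u)$. Divide by $N$ and pass to the limit. $\square$

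Thus $Y_j=\Sigma_\Lambda^{-1/2}X_j$ is admissible. **We use this family from now on**, so that $W=W_\Lambda$ and $\operatorname{Cov}(W)=\mathrm{Id}$.

Let $U_1,\dots,U_n$ be i.i.d. with density $u$, and let $w$ be the density of $\Sigma_\Lambda^{-1/2}(U_1+\dots+U_n)$. On $\Omega^\pm$, the conditional law of $W$ given $\mathcal H^\pm$ is the convolution of $w$ with a probability measure.

**Lemma 4.4.** *Let $p=w*\nu$, where $\nu$ is a positive measure of finite mass $|\nu|$. For each fixed $k$, and for $\tau\ge1$,*
$$
\int\Big|\frac{\nabla^kp}{p}\Big|^4p\le C_k|\nu|,\qquad
\int_{|\nabla p|\ge\tau p}\frac{|\nabla p|^2}{p}\le C|\nu|\Big(e^{-c\tau^2}+\frac1{N\tau^2}\Big). \tag{4.3}
$$
*The first bound also holds with the exponent $4$ replaced by $1$ or $2$.*

*Proof.* We may assume $|\nu|=1$. Realize $p$ as the density of $W'=\Sigma_\Lambda^{-1/2}\sum_hU_h+U'$, with $U'$ independent of law $\nu$. Divide the $U_h$ into $k$ groups of comparable size. Let $\varrho_i$ be the average of $\Sigma_\Lambda^{1/2}\nabla\ln u(U_h)$ over the $i$-th group. The $\varrho_i$ are independent and centered, with $E|\varrho_i|^4\le C_k$. Integrating by parts once in each group gives
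$$
\frac{\nabla^kp}{p}(W')=E[\varrho_1\otimes\cdots\otimes\varrho_k\mid W'].
$$
Jensen's inequality gives the first bound, and Hölder's inequality gives its variants.

For the second bound take $k=1$. The Fuk–Nagaev inequality [Nag] states that independent centered real variables $\upsilon_h$ satisfy
$$
P\Big(\Big|\sum\upsilon_h\Big|\ge t\Big)\le Ct^{-4}\sum E\upsilon_h^4+2\exp\Big(-\frac{ct^2}{\sum E\upsilon_h^2}\Big),
$$
with absolute constants. Hence $P(|\varrho_1|\ge t)\le Ce^{-ct^2}+C/(Nt^4)$. Now use $|x|^21_{|x|\ge\tau}\le4(|x|-\tau/2)_+^2$, apply Jensen's inequality to this convex function, and integrate the tail. $\square$

Let $p^\pm$ be the density of the measure $P(\{W\in\cdot\}\cap\Omega^\pm)$. It has the form $w*\nu$. So do the analogous densities for $\Omega^+\setminus\Omega^-$ and $\Omega^-\setminus\Omega^+$. Proposition 4.3 and Lemma 4.4 therefore give
$$
\|\nabla^k(p^+-p^-)\|_1\le C_kN^{-1-2\mu}. \tag{4.4}
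$$
From now on $p=p^+$, and our modified density is $\tilde\rho_\Lambda=p/P(\Omega^+)$.

## Section 5. How to deal with rough test functions

Put
$$
\gamma=\frac1{m+8},\qquad\lambda=\sqrt{\gamma\ln N},\qquad R=N^{1/(2d)},\qquad K=K_R.
$$
For bounded measurable $f:\mathbb R^m\to\mathbb R^m$, define
$$
\mathcal E(f)=\int f\cdot(\nabla p+xp)-\frac12K\cdot\int f\otimes\nabla^2p .
$$

**Proposition 5.1.** *Fix $L_0$, and let $|f|\le L_0\lambda$. Then $|\mathcal E(f)|\le C\lambda N^{-\mu}$. If moreover $a>3d$ and $|f(x)|\le N^{-\gamma/4}$ for $|x|\le\lambda$, then $\mathcal E(f)=o(1/N)$, uniformly in such $f$.*

*Proof.* **Step 1: smoothing from a distance.** For each $o\in\Lambda$, use (4.1) to choose a sign such that $\operatorname{dist}(o,\mathcal A^\pm)>R+b$. Write $\mathcal H$ and $\Omega$ for the corresponding objects. The $Y_j$ with $r_j\le R$ are $\mathcal H$-measurable. Using the conditional laws (4.2), define
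$$
\Phi(y)=1_\Omega\,E[f(y+W-T_R)\mid\mathcal H].
$$
This map is determined by the $q_z$ and $\chi_z$ with $z\in\mathcal A^\pm$, and by the $X_j$ with $r_j>R$ outside $\mathcal A^\pm+B$. So it is a function of the $\xi_j$ with $r_j>R$.

Put the derivatives on the conditional density, and use Lemma 4.4 with the Cauchy–Schwarz inequality. For $0\le k\le3$,
$$
|\nabla^k\Phi(y)|\le C\,E\big[|f(y+W-T_R)|^2\mid\mathcal H\big]^{1/2}\le C\lambda. \tag{5.1}
$$
Moreover,
$$
E[Y_o\cdot\Phi(T_R)]=E[Y_o\cdot f(W);\Omega],\qquad E\nabla^k\Phi(T_R)=(-1)^k\int f\otimes\nabla^kp^\pm.
$$
We sum $\mathcal L_R(\Phi)$ over $o$ and make three replacements.

- Replacing $\Omega$ by $\Omega^+$ costs at most $C\lambda N^{1/2}(N^{-1-2\mu})^{3/4}=o(N^{-\mu})$, by Hölder's inequality.
- Replacing $p^\pm$ by $p$ costs at most $C\lambda N^{-1-2\mu}$, by (2.2), (3.1) and (4.4).
- Replacing $\sum_oE[Y_o\otimes T_R]$ by the identity costs at most $C\lambda R^{d-a}$, by (3.3).

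The resulting expression is $\mathcal E(f)$. Also, $|E[Y_o\cdot\Phi(0)]|\le C\lambda N^{-1/2}R^{-a}$ by (2.1). Together with (2.3), this gives
$$
\mathcal E(f)=\sum_o\mathcal L_R(\Phi^\circ)+O\big(\lambda N^{-(a-d)/(2d)}\big)+o(N^{-\mu}). \tag{5.2}
$$
Now (2.4) proves the first assertion.

**Step 2: reduction to a small ball.** Assume the hypotheses of the second assertion. Both errors in (5.2) are then $o(1/N)$. Let $\ell=N^\vartheta$, where $\vartheta>0$ is small and will be fixed below. Since $\lambda\ell^{3d-a}\to0$, (2.5) shows that it suffices to prove, uniformly in $o$,
$$
\mathcal L_\ell(\Psi^\circ)=o(N^{-2}),\qquad\text{where }\ \Psi(y)=1_\Omega E[f(y+W-T_\ell)\mid\mathcal H]. \tag{5.3}
$$
Put
$$
\Xi=\sum_{j\in\Lambda,\ r_j\le2\ell}|Y_j|,\qquad
G=N^{-\gamma/4}+\lambda\,P\big(|W-T_{2\ell}|>\lambda/2\mid\mathcal H\big)^{1/2}.
$$
Suppose $\Xi\le\lambda/2$ and $|y|\le|T_\ell|$. Then $y+W-T_\ell$ is within $\lambda/2$ of $W-T_{2\ell}$. So (5.1) and the smallness of $f$ on $|x|\le\lambda$ give $|\nabla^3\Psi(y)|\le CG$.

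If instead $\Xi>\lambda/2$, we bound $\Psi$ and its Taylor polynomial separately. For $k\le2$ this gives
$$|\nabla^k\Psi^\circ(T_\ell)|\le C\lambda(1+|T_\ell|^{2-k})\le C\,\Xi^{3-k}.$$
Hence, in all cases,
$$
|\nabla^k\Psi^\circ(T_\ell)|\le C|T_\ell|^{3-k}G+C\,\Xi^{3-k}1_{\Xi>1},\qquad k=0,1,2. \tag{5.4}
$$
By (2.2), the coefficients in $\mathcal L_\ell$ satisfy $|E[Y_o\otimes T_\ell^{\otimes k}]|\le CN^{-(k+1)/2}$ for $k=1,2$.

**Step 3: the terms containing $G$.** As in Step 1, $G$ is a function of the $\xi_j$ with $r_j>2\ell$, and $G\le2\lambda$. Theorem 3.2, applied to the family $Y_j1_{r_j>2\ell}$, gives $EG\le CN^{-c_0}$ with $c_0>0$ independent of $\vartheta$. For $r_j\le\ell$ and $1\le i\le4$, Lemma 2.1 then gives
$$
E[|Y_j|^iG]\le CN^{-i/2}(N^{-c_0}+\lambda\ell^{-a}).
$$
By Hölder's inequality for the measure $G\,dP$, the terms containing $G$ contribute at most
$$CN^{-2}\ell^{3d}(N^{-c_0}+\lambda\ell^{-a})$$
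to $\mathcal L_\ell(\Psi^\circ)$. We fix $\vartheta$ with $3d\vartheta<\min(c_0,1/4)$. Then $2\ell\le R$, and this contribution is $o(N^{-2})$.

**Step 4: the terms containing $1_{\Xi>1}$.** Those with $k=1,2$ contribute at most $CN^{-1}E\Xi^4\le C\ell^{4d}N^{-3}=o(N^{-2})$. It remains to estimate $E[|Y_o|\Xi^3;\Xi>1]$.

Let $X_j^*=|X_j|1\{|X_j|>N^{1/4}\}$. The sites with $X_j^*=0$ contribute at most $C\ell^dN^{-1/4}\le1/2$ to $\Xi$. So on $\{\Xi>1\}$ the other sites contribute at least $\Xi/2$, and
$$
E[|Y_o|\Xi^3;\Xi>1]\le CN^{-2}\sum_{r_j,r_k,r_l\le2\ell}E\big[|X_o|X_j^*X_k^*X_l^*\big]. \tag{5.5}
$$
Let $r=\max(r_j,r_k,r_l)$, and fix $r_0\ge1$. There are boundedly many terms with $r\le r_0$. Each is at most $\|X_0\|_4\|X_0^*\|_4^3$, which tends to zero.

For $r>r_0$, factor the expectation across the gap, at the cost $Cr^{-a}$. The inner expectation is bounded. The outer one has between one and three factors $X^*$, so it is at most $E(X_0^*)^3\le CN^{-1/4}$. These terms total at most $Cr_0^{3d-a}+C\ell^{3d}N^{-1/4}$.

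Letting $N\to\infty$ and then $r_0\to\infty$, we see that the sum in (5.5) tends to zero, uniformly in $o$. This proves (5.3). $\square$

When $a>3d$, the bounds (2.2) and the van Hove property give $\sqrt N K\to\kappa$. The tensor $\kappa$ is symmetric, by stationarity. Contracting its last two indices, put
$$
v_\infty(x)=\tfrac12\,\kappa\cdot(x\otimes x-\mathrm{Id}),\qquad\text{so that}\qquad\int|v_\infty|^2g=\tfrac12|\kappa|^2.
$$

**Theorem 5.2.** *We have $J(\tilde\rho_\Lambda)\le C\lambda N^{-\mu}$. If $a>3d$, then $\limsup NJ(\tilde\rho_\Lambda)\le\frac12|\kappa|^2$.*

*Proof.* On $\{p>0\}$ put
$$s=\frac{\nabla p}{p}+x,\qquad v=\frac{K\cdot\nabla^2p}{2p},$$
and set both equal to zero elsewhere. If $|s|>L_0\lambda$, the larger of $|\nabla p/p|$ and $|x|$ is at least $|s|/2>L_0\lambda/2$. So for a large fixed $L_0$, (3.4) and (4.3) give
$$
\int_{|s|>L_0\lambda}|s|^2p=o(N^{-\mu}).
$$
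Take $f=s\,1\{|s|\le L_0\lambda\}$. By the definition of $\mathcal E$, we have $\int|f|^2p=\int f\cdot v\,p+\mathcal E(f)$. Using $2f\cdot v\le|f|^2+|v|^2$, we obtain
$$
P(\Omega^+)J(\tilde\rho_\Lambda)=\int|s|^2p\le\int|v|^2p+2|\mathcal E(f)|+o(N^{-\mu}). \tag{5.6}
$$
By (3.1) and (4.3), $\int|v|^2p\le C|K|^2\le CN^{-\mu}$. The first assertion now follows from Proposition 5.1.

Let $a>3d$. By (3.5), Proposition 4.3 and Lemma 4.4, the Fourier transforms satisfy
$$
|\hat p(y)-\hat g(y)|\le C\min\{N^{-1/2}(1+|y|)^4,\ (1+|y|)^{-m-4}\}.
$$
Splitting the inversion integral at $|y|=N^{\gamma/2}$ gives
$$
\|\nabla^k(p-g)\|_\infty\le CN^{-\gamma},\qquad k=0,1,2. \tag{5.7}
$$
For $|x|\le\lambda$ we have $g\ge cN^{-\gamma/2}$. Since $\nabla g+xg=0$, it follows that $|s|\le C\lambda N^{-\gamma/2}\le N^{-\gamma/4}$ there. Proposition 5.1 then gives $\mathcal E(f)=o(1/N)$.

By (5.7), $p\to g$ and $\sqrt N\,v\to v_\infty$ locally uniformly. Also $\int|\sqrt Nv|^4p\le C$ by (4.3), and $\int_{|x|>t}p\le m/t^2$. Therefore $N\int|v|^2p\to\frac12|\kappa|^2$, and (5.6) gives the second assertion. $\square$

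The next lemma supplies the lower bounds, and passes from information to entropy.

**Lemma 5.3.** *Let $a>3d$, and let $\sigma_\Lambda$ be either $\rho_\Lambda$ or $\tilde\rho_\Lambda$. Then*
$$\liminf NJ(\sigma_\Lambda)\ge\tfrac12|\kappa|^2,\qquad \liminf ND(\sigma_\Lambda)\ge\tfrac1{12}|\kappa|^2.$$
*If $NJ(\sigma_\Lambda)\to\frac12|\kappa|^2$, then $ND(\sigma_\Lambda)\to\frac1{12}|\kappa|^2$.*

*Proof.* The two laws differ by $O(N^{-3})$ in total variation, and both converge weakly to $g$ by (3.5). For every Schwartz vector field $F$, (3.2) with $\tau=1$ gives
$$
\sqrt N\int(x\cdot F-\operatorname{div}F)\,d\sigma_\Lambda\ \longrightarrow\ \frac12\kappa\cdot\int\nabla^2F\,g=\int F\cdot v_\infty\,g. \tag{5.8}
$$
When $J(\sigma_\Lambda)<\infty$, let $e_\Lambda=N|\nabla\sigma_\Lambda+x\sigma_\Lambda|^2/\sigma_\Lambda$. For a ball $O$ and $F\in C_c^\infty(O)$,
$$
\int_Oe_\Lambda\ge2\sqrt N\int F\cdot(\nabla\sigma_\Lambda+x\sigma_\Lambda)-\int|F|^2\sigma_\Lambda.
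$$
Pass to the limit and optimize over $F$:
$$
\liminf\int_Oe_\Lambda\ge\int_O|v_\infty|^2g. \tag{5.9}
$$
Letting $O$ increase to $\mathbb R^m$ proves the first lower bound.

For $t>0$, define $e_{\Lambda,t}$ in the same way from $P_t^*\sigma_\Lambda$. We have
$$(\nabla+x)P_t^*=e^{-t}P_t^*(\nabla+x),\qquad P_t^*(v_\infty g)=e^{-2t}v_\infty g.$$
The kernel of $P_t^*$ is a Schwartz function of the integration variable. So (5.8) and weak convergence give $e_{\Lambda,t}\to e^{-6t}|v_\infty|^2g$ pointwise. Fatou's lemma and (1.1) give the second lower bound.

Finally, suppose $\int e_\Lambda\to\frac12|\kappa|^2$. By (5.9), the measures $e_\Lambda\,dx$ are tight. The Cauchy–Schwarz inequality gives $e_{\Lambda,t}\le e^{-2t}P_t^*e_\Lambda$. For fixed $t$, the functions $e_{\Lambda,t}$ are thus uniformly bounded and tight, and $\int e_{\Lambda,t}\to\frac12e^{-6t}|\kappa|^2$. Since $\int e_{\Lambda,t}\le Ce^{-2t}$, dominated convergence in (1.1) finishes the proof. $\square$

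**Proof of the Main Theorem – I: the modified density.**

The assertions about the two series and about $\Sigma$ were proved after (2.2) and in Proposition 4.3. For $a>3d$, Theorem 5.2 and Lemma 5.3 give
$$
NJ(\tilde\rho_\Lambda)\to\tfrac12|\kappa|^2,\qquad ND(\tilde\rho_\Lambda)\to\tfrac1{12}|\kappa|^2. \tag{5.10}
$$
Since $\|\rho_\Lambda-\tilde\rho_\Lambda\|_1=O(N^{-3})$, the bound in total variation follows from (1.1).

**Proof of the Main Theorem – II: the removed event.**

This part holds for all $a>d$, $a\ne3d$. Let $\Omega'$ be the complement of $\Omega^+$, and let $\sigma$ be the conditional law of $W$ given $\mathcal H^+$. By convexity,
$$
J(\rho_\Lambda)\le J(\tilde\rho_\Lambda)+E[J(\sigma);\Omega'],\qquad
D(\rho_\Lambda)\le D(\tilde\rho_\Lambda)+E[D(\sigma);\Omega']. \tag{5.11}
$$
We show that the last terms are $o(N^{-\mu})$ under the respective hypotheses. By Proposition 4.3 and (3.4),
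$$
E[|W|^2;\Omega']\le NP(\Omega')+\psi(\sqrt N)=O(N^{-2\mu}). \tag{5.12}
$$
Next, let $\Theta_z\ge0$ be identically distributed variables in $L^{3/2}$. Since $(1+2\mu)/3\ge\mu$, we have, uniformly in $z$,
$$
E[\Theta_z;\Omega']\le E[\Theta_z^{3/2};\Omega']^{2/3}P(\Omega')^{1/3}=o(N^{-\mu}). \tag{5.13}
$$

Assume the hypothesis of (1). In the middle case of (4.2), $q_z-\varepsilon u\ge\max(q_z/2,\varepsilon u)$. So in all cases $I(\hat q_z)\le C(1+I(q_z))$. By (1.2) and (4.1),
$$
J(\sigma)\le2I(\sigma)+2\int|x|^2\sigma\le\frac C{|\mathcal A^+|}\sum_{z\in\mathcal A^+}(1+I(q_z))+2E[|W|^2\mid\mathcal H^+].
$$
Now (5.12) and (5.13) give $E[J(\sigma);\Omega']=o(N^{-\mu})$.

Assume the hypothesis of (2), and fix $z\in\mathcal A^+$. Let $\phi(x)=(1+|x|^2)^{-m}$. From $q\ln(1/q)\le\phi+q\ln(1/\phi)$ and Jensen's inequality,
$$
\int q_z\ln_+q_z\le C+S(q_z)_-+m\ln\Big(1+\int|x|^2q_z\Big)=:\Theta_z,
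$$
and $\Theta_z\in L^{3/2}$. In all cases of (4.2) we have $\hat q_z\le Cq_z$, so $-S(\hat q_z)\le C(1+\Theta_z)$. Also $S(\sigma)\ge S(\hat q_z)-\frac12\ln\det\Sigma_\Lambda$. Therefore
$$
D(\sigma)\le C(\ln N+\Theta_z)+\tfrac12E[|W|^2\mid\mathcal H^+].
$$
By (5.12), (5.13) and Proposition 4.3, $E[D(\sigma);\Omega']=o(N^{-\mu})$.

For $a>3d$, (5.10) and (5.11) give the upper bounds in (1) and (2). Lemma 5.3 gives the matching lower bounds. This proves the Main Theorem. $\square$

For $d<a<3d$, the same estimates, with Theorem 5.2 and $2D\le J$, prove the upper bounds of Theorem 1.1.

## Section 6. Optimality of the Mixing Exponent

**Completion of the Proof of Theorem 1.1.**

Let $d<a<3d$. Let $L_z$, $z\in\mathbb Z^d$, be i.i.d. nonnegative integers with $P(L_z\ge r)=\frac12r^{-a-d}$ for $r=1,2,\dots$. Put
$$
\eta_j=1\{|j-z|<L_z\text{ for some }z\}.
$$
Then $P(\eta_0=0)=\prod_z\big(1-\frac12(1+|z|)^{-a-d}\big)>0$. Let the $\zeta_j$ be i.i.d. and independent of the $L_z$, with a centered, compactly supported density of finite Fisher information. Set
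$$X_j=\eta_j-E\eta_0+\zeta_j.$$
This field is bounded, and (L) holds with $B=\bar B=\{0\}$. The law $q$ is a translate of the law of $\zeta_0$. So (N) and the hypotheses of (1) and (2) hold.

To check (M$_a$), let $|A|\le k$ and $\operatorname{dist}(A,A')\ge r$. Let $\mathcal Z$ be the set of sites at distance less than $r/2$ from $A$. Recompute $\eta_A$ using only the centers $z\in\mathcal Z$, and $\eta_{A'}$ using only the other centers. The recomputed families are independent. They differ from the true ones with probability at most
$$
k\sum_{|z|\ge r/2}P(L_0>|z|)+|\mathcal Z|\,P(L_0>r/2)\le C_kr^{-a}.
$$
Hence $\alpha_k(r)=O(r^{-a})$.

Now let $\Lambda$ be a large cube. Let $r$ be the least integer with $r^d\ge M\sqrt{N\ln N}$, where $M$ is a large constant. Let $\Lambda'$ be the set of $z$ for which $O_z=\{j:|j-z|<r\}$ lies in $\Lambda$. Then $|\Lambda'|\ge N/2$.

Fix $z\in\Lambda'$ and condition on $E_z=\{L_z\ge r\}$. Then $\eta=1$ on $O_z$, and the field $\eta$ stochastically dominates its unconditioned version. Without conditioning, the sum $\sum_{\Lambda\setminus O_z}\eta_j+\sum_\Lambda\zeta_j$ has variance at most $CN$, since $a>d$. By Chebyshev's inequality,
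$$
P\Big(\sum_{j\in\Lambda}X_j\ge(1-E\eta_0)r^d-C\sqrt N\ \Big|\ E_z\Big)\ge\frac12.
$$
As $\Sigma_\Lambda\le CN$, for large $M$ this event implies $W_\Lambda\ge3\sqrt{\ln N}$. Put
$$
y=\sum_{z\in\Lambda'}P(E_z)\asymp Nr^{-a-d}\asymp N^{-\mu}(\ln N)^{-1-\mu}.
$$
The $E_z$ are independent, so Bonferroni's inequality gives
$$
\beta:=P\big(W_\Lambda\ge3\sqrt{\ln N}\big)\ge\frac y2-\frac{y^2}2\ge\frac y4.
$$
The Gaussian measure of the same half line is at most $N^{-4}$. Relative entropy does not increase when we pass to the partition given by this half line. Therefore
$$
D(\rho_\Lambda)\ge\beta\big(\ln(\beta N^4)-1\big)\ge c\,(N\ln N)^{-\mu}.
$$
Together with (1.1), this proves Theorem 1.1. Since $\mu<1$, we have $ND(\rho_\Lambda)\to\infty$ for this field. $\square$

## References

[ABBN] S. Artstein, K. Ball, F. Barthe, A. Naor, *On the rate of convergence in the entropic central limit theorem*, Probab. Theory Related Fields 129 (2004).

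[Bar] A. R. Barron, *Entropy and the central limit theorem*, Ann. Probab. 14 (1986).

[Bb] A. D. Barbour, *Asymptotic expansions based on smooth functions in the central limit theorem*, Probab. Theory Related Fields 72 (1986).

[BC] V. Bally, L. Caramellino, *Asymptotic development for the CLT in total variation distance*, Bernoulli 22 (2016).

[BCG1] S. G. Bobkov, G. P. Chistyakov, F. Götze, *Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem*, Ann. Probab. 41 (2013).

[BCG2] S. G. Bobkov, G. P. Chistyakov, F. Götze, *Fisher information and the central limit theorem*, Probab. Theory Related Fields 159 (2014).

[BCG3] S. G. Bobkov, G. P. Chistyakov, F. Götze, *Berry–Esseen bounds in the entropic central limit theorem*, Probab. Theory Related Fields 159 (2014).

[Bol] E. Bolthausen, *On the central limit theorem for stationary mixing random fields*, Ann. Probab. 10 (1982).

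[CS1] E. Carlen, A. Soffer, *Entropy production by block variable summation and central limit theorems*, Comm. Math. Phys. 140 (1991).

[CS2] E. Carlen, A. Soffer, *Propagation of localization optimal entropy production and convergence rates for the central limit theorem*, arXiv:1106.2256.

[DT] R. L. Dobrushin, B. Tirozzi, *The central limit theorem and the problem of equivalence of ensembles*, Comm. Math. Phys. 54 (1977).

[Du] N. T. Dung, *Rates of Fisher information convergence in the central limit theorem for nonlinear statistics*, arXiv:2205.14446.

[DWX] C.-S. Deng, L. Wang, L. Xu, *Quantitative bounds for high dimensional entropic CLT*, arXiv:2604.05861.

[GH] F. Götze, C. Hipp, *Asymptotic expansions for sums of weakly dependent random vectors*, Z. Wahrsch. Verw. Gebiete 64 (1983).

[HL] Y. Hafouta, J. Leppänen, *Optimal CLT error bounds in the second order Wasserstein metric via Stein's method for weakly dependent sequences*, arXiv:2610.30352.

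[JB] O. Johnson, A. Barron, *Fisher information inequalities and the central limit theorem*, Probab. Theory Related Fields 129 (2004).

[Jo] O. Johnson, *Information inequalities and a dependent central limit theorem*, Markov Process. Related Fields 7 (2001).

[LA] T. Liu, M. Austern, *Wasserstein-$p$ bounds in the central limit theorem under weak dependence*, arXiv:2209.09377.

[Mai] T. Maitre, *Improved bounds for the entropic central limit theorem in the log-concave case*, arXiv:2610.31493.

[Nag] S. V. Nagaev, *Large deviations of sums of independent random variables*, Ann. Probab. 7 (1979).

[Num] E. Nummelin, *A splitting technique for Harris recurrent Markov chains*, Z. Wahrsch. Verw. Gebiete 43 (1978).

[Rio] E. Rio, *Covariance inequalities for strongly mixing processes*, Ann. Inst. H. Poincaré Probab. Statist. 29 (1993).

[St] C. Stein, *A bound for the error in the normal approximation to the distribution of a sum of dependent random variables*, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. II (1972).
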